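# Does Low-Level Processing Reduce the True Error? On Exact Gains in Finite-Sample Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

No transformation of the input can help the optimal Bayes classifier, but a classifier learned from finitely many samples may benefit from one. Turgeman and Tirer (2025) studied the nearest-mean classifier on a binary Gaussian mixture and showed that dimensionality reduction lowers a normal approximation of its error. For imbalanced training data, they required a signal-to-noise ratio (SNR) of at most one and a lower bound on the sample size. In this paper, we prove that the *true* error strictly decreases for every SNR, all class sizes, and every pair of dimensions, and we determine exactly which class priors allow this conclusion. We then remove the need to know the class direction: a linear denoiser built from *one unlabeled sample* lowers the error uniformly over all SNRs above any given positive level. It improves even the minimax-optimal classifier. Finally, we extend the dimensionality reduction result to any number of balanced classes, and we show that the normal approximation can predict the wrong sign for the gain.

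## 1 Introduction

Inputs are often denoised or encoded before a classifier is trained on them. By the data processing inequality, this step adds no information about the label. Any benefit must therefore come from the fact that the classifier is learned from limited data.

Turgeman and Tirer (2025) made this explanation precise for the nearest-mean classifier on a Gaussian mixture. Their main result leaves three questions open. First, it compares approximations of the errors before and after the processing, so it does not order the errors themselves. Second, with imbalanced training data it covers only low SNR. Third, its processing depends on the unknown class direction, which unlabeled data reveal exactly only in the limit of infinitely many samples.

In this paper, we resolve all three. Our contributions are as follows.

- We prove that their processing strictly lowers the true error for every SNR, all class sizes, and all dimensions. For general class priors, we give a necessary and sufficient condition for this to hold (Theorem 2).
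- We construct a processing from a single unlabeled sample that lowers the true error by a factor that is uniform over all SNRs bounded away from zero (Theorem 3). The gain persists for the best classifier of the raw labeled data (Theorem 4). For linear processing, both the unlabeled sample and the SNR bound are necessary (Theorem 7).
- We prove the gain from dimensionality reduction for any number of balanced classes with arbitrary means. It can fail for three imbalanced classes (Theorem 5).
- We compute the exact gain at high SNR. Under an imbalance of 3:1 or more, the normal approximation predicts a loss there, so our main theorem cannot be derived from it (Theorem 6).

## 2 Background and related work

Consider two equiprobable classes $\mathcal N(\pm\mu,\sigma^2I_d)$ with SNR $\mathcal S=\|\mu\|^2/\sigma^2$, and $N_1=N$ and $N_2=\gamma N$ training samples. Put $v_j=1/N_j$ and $c_0=(v_1+v_2)/4+(v_1^2+v_2^2)/8$. Using the Berry–Esseen theorem, Turgeman and Tirer approximate the nearest-mean error in dimension $q$, up to $\mathcal O(q^{-1/2})$, by

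$$
\hat p(q)=\frac12\mathcal Q\!\left(\frac{\mathcal S+(v_2-v_1)q/4}{\sqrt{(1+v_2)\mathcal S+c_0q}}\right)+\frac12\mathcal Q\!\left(\frac{\mathcal S-(v_2-v_1)q/4}{\sqrt{(1+v_1)\mathcal S+c_0q}}\right), \tag{1}
$$

where $\mathcal Q$ is the standard Gaussian tail. Their processing replaces $d$ by $k$ and preserves $\mathcal S$.

**Theorem 1** (Turgeman and Tirer, 2025, Theorems 5 and 6). *Let $\mathcal S>0$ and $1\le k<d$. Then $\hat p(k)<\hat p(d)$ if $\gamma=1$, and also if $0<\gamma<1$, $\mathcal S\le1$, and $N\ge\frac{\gamma^2-4\gamma+1}{2\gamma(1+\gamma)}$.*

This is the result that we strengthen. The harm caused by uninformative features is a classical theme (Trunk, 1979; Raudys and Jain, 1991). John (1961) and Moran (1975) expressed the exact error through the doubly noncentral $F$ distribution, and Das Gupta (1974) studied its monotonicity in the class separation. For two balanced classes, monotonicity in the dimension is to be expected from the optimality theory of invariant rules (Das Gupta, 1965). That reasoning does not cover the nearest-mean rule with unequal class sizes, for which we know of no earlier proof.

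The value of unlabeled data in Gaussian mixtures has been described through high-dimensional limits (Lelarge and Miolane, 2019) and minimax rates (Ţifrea et al., 2023). For downstream regression, Tinati and Tu (2026) find the asymptotic ratio of unlabeled to labeled samples above which pre-training helps. A single unlabeled sample is invisible at these scales. Krijthe and Loog (2018) study finite-sample guarantees of improvement, but for surrogate losses on the observed points. Our guarantees concern the probability of error on a new point.

## 3 Theory

### 3.1 Problem setup: data model, classifier, and data processing

**Data model.** We use the model of Turgeman and Tirer and allow general priors:

$$
\mathbb P(y=j)=\pi_j>0,\qquad x\mid y=j\sim\mathcal N(\mu_j,\sigma^2I_d),\qquad \mu_2=-\mu_1=\mu .
$$

The training set has $N_j\ge1$ independent samples from class $j$, with average $\hat\mu_j$. We assume $d\ge2$ and place no bound on the entries of $\mu$.

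**The classifier.** Unless stated otherwise, we study the nearest-mean classifier

$$
\hat c(x)=\arg\min_j\|x-\hat\mu_j\|,
$$

with ties broken uniformly at random.

**Data processing.** A map $z=Ax$ is applied to the training samples and to the test sample. We consider two choices. The *projection* of Turgeman and Tirer is any $A\in\mathbb R^{k\times d}$, $1\le k<d$, with

$$
AA^\top=I_k,\qquad\|A\mu\|=\|\mu\|. \tag{2}
$$

The *one-sample denoiser* uses one independent unlabeled sample $w$ from the mixture:

$$
z=(1-\epsilon)\,x+\epsilon\,\frac{ww^\top}{\|w\|^2}\,x,\qquad 0<\epsilon<1 . \tag{3}
$$

It shrinks $x$ toward the line through $w$, and it involves neither $\mu$ nor $\sigma$.

**Additional notations.** We write $p_x$ and $p_z$ for the true probabilities of error before and after the processing. They are averaged over the test sample, the training set, and any unlabeled data.

### 3.2 Theoretical results

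Section 3.2.1 establishes the gains. Section 3.2.2 examines how they depend on the SNR and on the unlabeled data. All proofs are in Appendix A.

#### 3.2.1 Performance gain due to data processing

**Theorem 2** (Exact performance gain). *Fix $N_1,N_2\ge1$ and $1\le k<d$, and use the projection (2). If*

$$
(\pi_1-\pi_2)(N_1-N_2)\le0, \tag{4}
$$

*then $p_z<p_x$ for every $\mathcal S>0$. If (4) fails, then $p_z>p_x$ for all sufficiently small $\mathcal S>0$.*

The setting of Theorem 1 has $\pi_1=\pi_2$, so (4) holds. In that setting, **the true error strictly decreases for all $\mathcal S>0$, all $N$ and $\gamma$, and all $1\le k<d$.**

**Remark.** The raw decision statistic is the processed one plus independent noise. Under imbalance this noise is biased, so it could conceivably repair a misplaced threshold. For $k\ge2$, we show that the processed classifier is a likelihood ratio test on its own statistic, that its threshold never favors the minority class, and that the noise strictly increases the minority error. The case $k=1$ needs a separate argument.

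We next turn to a processing that can be computed without knowing $\mu$.

**Theorem 3** (Performance gain from one unlabeled sample). *Fix $d\ge2$, $N_1,N_2\ge1$, priors satisfying (4), and $\mathcal S_0>0$. There are $\epsilon_0,c>0$, depending only on these quantities, such that the denoiser (3) satisfies*

$$
p_z\le(1-c\,\epsilon)\,p_x
$$

*for every $0<\epsilon\le\epsilon_0$ and every $(\mu,\sigma)$ with $\mathcal S\ge\mathcal S_0$.*

**Discussion.** One fixed procedure thus helps for every class direction and over an unbounded range of SNRs. The map (3) is invertible, so it leaves the Bayes error unchanged, and the entire gain is a finite-sample effect. Our proof does not give explicit values of $\epsilon_0$ and $c$.

One might suspect that the processing only repairs a weakness of $\hat c$, which does not use the relation $\mu_1=-\mu_2$. Consider therefore the *pooled classifier* $\bar c$, which outputs class 2 when $\bar\mu^\top x>0$, where $\bar\mu=(N_2\hat\mu_2-N_1\hat\mu_1)/(N_1+N_2)$.

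**Theorem 4** (Performance gain for the minimax classifier). *Let $\pi_1=\pi_2$ and $N_1,N_2\ge1$.*

*(a) At each SNR, every classifier trained on the raw labeled data has error at least that of $\bar c$ for some $\mu$ with this SNR. This includes randomized classifiers that know $\mathcal S$ and $\sigma$.*

*(b) The gains in Theorems 2 and 3 hold with $\bar c$ in place of $\hat c$.*

Part (a) is a standard Bayes argument. Together with (b), it shows that no choice of classifier can match the processed pipeline in the worst case.

The projection also helps beyond binary classification.

**Theorem 5** (Performance gain with many classes). *Consider $C\ge2$ equiprobable classes $\mathcal N(\mu_j,\sigma^2I_d)$ whose means are not all equal. Let $A\in\mathbb R^{k\times d}$, $k<d$, have orthonormal rows and satisfy $\|A(\mu_i-\mu_j)\|=\|\mu_i-\mu_j\|$ for all $i,j$.*

*(a) If every class has $N\ge1$ training samples, then $p_z<p_x$.*

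*(b) For $C=3$ and every $k\ge1$, there is an instance with unequal class sizes in which $p_z>p_x$.*

#### 3.2.2 Factors that affect the performance gain

**Theorem 6** (Analysis of the gain at high SNR). *Let $\pi_1=\pi_2$, use the projection (2), and put $\rho_j=(2+v_j)/\sqrt{4+v_1+v_2}$. For fixed $N_1,N_2,k,d$,*

$$
\lim_{\mathcal S\to\infty}\frac{p_z}{p_x}=\frac{\rho_1^{k-1}+\rho_2^{k-1}}{\rho_1^{d-1}+\rho_2^{d-1}}<1 .
$$

*In contrast, if $N_2\le N_1/3$, then $\lim_{\mathcal S\to\infty}\hat p(k)/\hat p(d)>1$.*

**Discussion.** For balanced data, the first limit is $(1+\frac1{2N})^{-(d-k)/2}$. The second statement shows that Theorem 1 becomes false if its restriction on $\mathcal S$ is deleted. By Theorem 2, the need for a restriction comes only from the approximation.

Our last result shows that the two requirements of Theorem 3 cannot be dropped.

**Theorem 7** (Limits of learned processing). *Let $\pi_1=\pi_2$ and $N_1=N_2$, and fix $\sigma$. Let $A$ be a matrix computed from $m<\infty$ independent unlabeled samples, by a possibly randomized rule that does not depend on $\mu$.*

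*(a) If $m=0$, then at every SNR some $\mu$ has $p_z\ge p_x$.*

*(b) For any $m$, either $A^\top A$ is almost surely a positive multiple of $I_d$, in which case $p_z=p_x$, or there is a unit vector $e$ such that $p_z>p_x$ for $\mu=se$ and all sufficiently small $s>0$.*

## 4 Conclusion

We showed that the gain predicted by Turgeman and Tirer holds for the true error throughout their model, and we identified the priors for which it continues to hold. We also showed that one unlabeled sample is enough to obtain a gain, even for a minimax classifier. Natural next steps are to find the best shrinkage level in (3) and to treat unknown, non-isotropic covariances.

## Appendix A. Proofs

By rescaling, we take $\sigma=1$. We label the two classes so that $N_2\le N_1$. When (4) holds, we can also arrange that $\pi_2\ge\pi_1$.

### A.1 Existing results

**Noncentral chi-square laws.** In dimension $q\ge1$, let

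$$
F(s)=\sum_{n\ge0}\frac{s^n}{n!\,(q/2)_n},
$$

where $(\cdot)_n$ is the rising factorial. If $Z$ is Gaussian with covariance $\alpha I_q$ and $\|\mathbb EZ\|^2=2\theta$, then $\|Z\|^2/2$ has density

$$
g_{\alpha,\theta}(s)=\frac{s^{q/2-1}}{\Gamma(q/2)\,\alpha^{q/2}}\,e^{-(s+\theta)/\alpha}\,F(\theta s/\alpha^2),\qquad s>0, \tag{5}
$$

and moment generating function $(1-\alpha t)^{-q/2}e^{\theta t/(1-\alpha t)}$. If $o$ is uniform on the unit sphere of $\mathbb R^q$, then

$$
\mathbb E\,e^{h^\top o}=F(\|h\|^2/4). \tag{6}
$$

A Bessel function $J_\nu$ with $\nu>-1$ has only real zeros. Its product formula therefore gives $F(s)=\prod_n(1+s/c_n)$ with all $c_n>0$ (Watson, 1944, Chapter XV). Two facts follow factor by factor.

- **(F1)** If $X>Y\ge0$, then $F(Xs)/F(Ys)$ is strictly increasing in $s\ge0$.
- **(F2)** $F$ is log-concave on $[0,\infty)$. Hence $g_{\alpha,\theta}$ is log-concave when $q\ge2$.

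**Likelihood ratio order.** Write $Z\le_{\rm lr}Z'$ if the density of $Z'$ divided by that of $Z$ is nondecreasing.

- **(F3)** If $Z_1\le_{\rm lr}Z_1'$ and $Z_2\le_{\rm lr}Z_2'$, and the four variables are independent with log-concave densities, then $Z_1+Z_2\le_{\rm lr}Z_1'+Z_2'$ (Shaked and Shanthikumar, 2007, Theorem 1.C.9).

**Two identities.**

- **(F4)** The standard bivariate normal distribution function $\Phi_\varrho$ with correlation $\varrho$ and its density $\varphi_\varrho$ satisfy $\partial_\varrho\Phi_\varrho=\varphi_\varrho$ (Plackett, 1954).
- **(F5)** Let $W$ have a density, and suppose $M(t)=\mathbb Ee^{tW}$ exists and $M(t)/t$ is integrable on the line $\operatorname{Re}t=t_0\ne0$. By Laplace inversion, $\frac1{2\pi i}\int M(t)\,dt/t$ along this line equals $\mathbb P(W>0)$ if $t_0>0$, and $-\mathbb P(W<0)$ if $t_0<0$.

### A.2 A canonical form

The following diagonalization is a version of the reduction behind the formulas of John (1961) and Moran (1975).

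**Lemma 1.** *For each of $\hat c$ and $\bar c$, there are constants*

$$
0<\alpha\le\beta,\qquad\alpha+\beta=1,\qquad a>b>0,
$$

*depending only on $N_1,N_2$, and linear combinations $U,V$ of the test and training samples, with the following properties.*

1. *After processing by any matrix $A$, the classifier outputs 2 if $\|AU\|>\|AV\|$, and 1 if $\|AU\|<\|AV\|$.*
2. *Given $y=j$, the vectors $U,V$ are independent Gaussians with covariances $\alpha I_d,\beta I_d$ and means $\pm\sqrt{2a_j}\,\mu$, $\pm\sqrt{2b_j}\,\mu$. Here $(a_2,b_2)=(a,b)$ and $(a_1,b_1)=(b,a)$.*

*For $\hat c$, we have $\alpha<\beta$ exactly when $N_2<N_1$.*

*Proof.* For $\hat c$, let $r_j=x-\hat\mu_j$, $v=v_1+v_2$, and $\Lambda=\sqrt{v(v+4)}$. Choose $\phi>0$ with $\sinh2\phi=2/\Lambda$, so that $\cosh2\phi=(2+v)/\Lambda$. Set

$$
U=\frac{r_1\cosh\phi-r_2\sinh\phi}{\sqrt\Lambda},\qquad V=\frac{r_2\cosh\phi-r_1\sinh\phi}{\sqrt\Lambda}.
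$$

Then $\Lambda(\|AU\|^2-\|AV\|^2)=\|Ar_1\|^2-\|Ar_2\|^2$, which gives property 1.

Given $y$, corresponding coordinates of $r_1,r_2$ have variances $1+v_1,1+v_2$ and covariance 1. For corresponding coordinates of $U,V$, with variances $\alpha,\beta$, this gives

$$
\Lambda\operatorname{Cov}=\cosh2\phi-\tfrac{2+v}2\sinh2\phi=0,\qquad
\Lambda(\alpha+\beta)=(2+v)\cosh2\phi-2\sinh2\phi=\Lambda,
$$

and $\Lambda(\beta-\alpha)=v_2-v_1\in[0,\Lambda)$. The mean of $(r_1,r_2)$ is $(2\mu,0)$ in class 2 and $(0,-2\mu)$ in class 1. Thus $a=2\cosh^2\phi/\Lambda$ and $b=2\sinh^2\phi/\Lambda$.

For $\bar c$, let $n=N_1+N_2\ge2$ and $U,V=(\sqrt n\,\bar\mu\pm x)/2$. Then $\|AU\|^2-\|AV\|^2=\sqrt n\,(A\bar\mu)^\top Ax$. Since $\bar\mu\sim\mathcal N(\mu,I_d/n)$, property 2 holds with $\alpha=\beta=1/2$ and $a,b=(\sqrt n\pm1)^2/8$. ∎

Let $W_q=(\|AU\|^2-\|AV\|^2)/2$, where $A$ satisfies (2) with $q\le d$ rows. Given $y=j$, this is the difference of independent variables with densities $g_{\alpha,a_j\mathcal S}$ and $g_{\beta,b_j\mathcal S}$. Denote its density by $f_j$, and denote the class errors by

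$$
e_1(q)=\mathbb P(W_q>0\mid y=1),\qquad e_2(q)=\mathbb P(W_q<0\mid y=2).
$$

These objects are defined for all $\alpha,\beta,a,b$ satisfying the constraints of Lemma 1, and we treat them in this generality.

For $-1/\beta<\operatorname{Re}t<1/\alpha$, put

$$
D(t)=(1-\alpha t)(1+\beta t),\qquad\zeta(t)=\frac{1+\beta t}{1-\alpha t}.
$$

The moment generating function of $W_q$ in class $j$ is

$$
M_j(t)=D(t)^{-q/2}e^{\mathcal S\psi_j(t)},\qquad
\psi_j(t)=\frac{a_jt}{1-\alpha t}-\frac{b_jt}{1+\beta t}=a_j(\zeta-1)+b_j(\zeta^{-1}-1). \tag{7}
$$

### A.3 Proof of Theorem 2

Let $\kappa=1/\alpha-1/\beta\ge0$.

**Lemma 2.**

*(a) For $q\ge1$ and $u>0$, we have $f_2(-u)\le e^{\kappa u}f_2(u)$. This is strict if $\mathcal S>0$ and is an equality if $\mathcal S=0$.*

*(b) For $q\ge2$ and $\mathcal S>0$, the ratio $f_1/f_2$ is continuous, nonincreasing, and nonconstant.*

*(c) For $q\ge2$, we have $f_1(0)\le f_2(0)$.*

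*Proof.* (a) Put $X=a\mathcal S/\alpha^2$ and $Y=b\mathcal S/\beta^2$. By (5),

$$
e^{u/\alpha}f_2(u)=\int_0^\infty\Omega(s)\,F(X(s+u))F(Ys)\,ds,\qquad
e^{u/\beta}f_2(-u)=\int_0^\infty\Omega(s)\,F(Xs)F(Y(s+u))\,ds,
$$

with the same weight $\Omega(s)$, a positive multiple of $(s(s+u))^{q/2-1}e^{-s/\alpha-s/\beta}$. If $\mathcal S>0$, then $X>Y$, and (F1) makes the first integrand strictly larger. If $\mathcal S=0$, the integrands agree.

(b) By (F1), both $\|AU\|^2/2$ and $-\|AV\|^2/2$ increase in the likelihood ratio order when the class changes from 1 to 2. By (F2) and (F3), so does their sum $W_q$. Each $f_j$ is positive and continuous on $\mathbb R$, as a convolution of bounded densities that are positive on opposite half-lines. The ratio is nonconstant because the two means differ by $2(a-b)\mathcal S$.

(c) Let $\vartheta=\beta/\alpha\ge1$, so that $1/\alpha=1+\vartheta$ and $1/\beta=1+1/\vartheta$. Substitute $s\mapsto\alpha\beta s$ in $f_j(0)=\int g_{\alpha,a_j\mathcal S}(s)\,g_{\beta,b_j\mathcal S}(s)\,ds$. This gives

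$$
f_j(0)=K\cdot J(a_j\mathcal S\vartheta,\ b_j\mathcal S/\vartheta),\qquad J(X,Y):=e^{-X-Y}\,\mathbb E[F(XZ)F(YZ)],
$$

where $Z$ is a standard gamma variable of shape $q-1$. The constant $K>0$ does not depend on $j$, because $a_j+b_j$ does not.

Apply (6) to $h=2\sqrt s\,(\sqrt X\,e+\sqrt Y\,o')$, where $e$ is a fixed unit vector and $o'$ is independent and uniform on the sphere. Averaging over $o'$ gives Gegenbauer's product formula

$$
F(Xs)F(Ys)=\mathbb E\,F\big(s(X+Y+2\sqrt{XY}\,T)\big),\qquad T=e^\top o'.
$$

Consequently,

$$
J(X,Y)=\mathbb E\Big[e^{2\sqrt{XY}\,T}\,J\big(X+Y+2\sqrt{XY}\,T,\,0\big)\Big],\qquad
J(s,0)=\sum_{n\ge0}\frac{e^{-s}s^n}{n!}\,\frac{(q-1)_n}{(q/2)_n}.
$$

Since $q-1\ge q/2$, the sequence $(q-1)_n/(q/2)_n$ is nondecreasing. Its Poisson average $J(s,0)$ is therefore nondecreasing in $s$. It follows that $J(X,Y)$ is nondecreasing in $X+Y$ when $XY$ is fixed.

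In both classes, the product of the arguments of $J$ is $ab\mathcal S^2$. Their sum in class 2 exceeds their sum in class 1 by $(a-b)\mathcal S(\vartheta-1/\vartheta)\ge0$. ∎

**Lemma 3.** *Let $\mathcal S>0$. Let $\omega:\mathbb R\setminus\{0\}\to(0,1]$ be measurable, with $\omega(u)\ge e^{\kappa u}\omega(-u)$ for $u>0$. Define*

$$
T_j=\int\operatorname{sgn}(u)\,\omega(u)f_j(u)\,du .
$$

*Then $T_2>0$ for $q\ge1$, and $T_2>T_1$ for $q\ge2$.*

*Proof.* By Lemma 2(a), $\omega(u)f_2(u)>\omega(-u)f_2(-u)$ for $u>0$. Hence $T_2>0$.

For $q\ge2$, put $r=f_1(0)/f_2(0)$. By Lemma 2(b), the continuous function $\operatorname{sgn}(u)(rf_2(u)-f_1(u))$ is nonnegative and not identically zero. Thus $T_1<rT_2$. By Lemma 2(c), $rT_2\le T_2$. ∎

**Step 1: restoring the discarded coordinates.** In both classes, $W_d=W_k+\xi$, where $\xi$ is independent of $W_k$ and has the law of $W_{d-k}$ at $\mathcal S=0$. Let $\omega(u)>0$ be the probability that $u+\xi$ and $u$ have opposite signs. Lemma 2(a) at $\mathcal S=0$ gives, for $u>0$,

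$$
\omega(u)=\mathbb P(\xi<-u)=\mathbb E\big[e^{\kappa\xi}\mathbf 1_{\xi>u}\big]\ge e^{\kappa u}\,\mathbb P(\xi>u)=e^{\kappa u}\omega(-u). \tag{8}
$$

The inequality is strict if $\kappa>0$. With this $\omega$ and $q=k$, we have

$$
e_2(d)-e_2(k)=T_2,\qquad e_1(d)-e_1(k)=-T_1. \tag{9}
$$

By Lemma 3, $e_2(q)$ is strictly increasing for $q\ge1$, and $e_1(q)+e_2(q)$ is strictly increasing for $q\ge2$.

**Step 2: dimensions one and two.** Fix $a,b,\mathcal S$, and regard $\Sigma_q(\alpha)=e_1(q)+e_2(q)$ as a function of $\alpha\in(0,1/2]$. We claim that

$$
\Sigma_1(\alpha)\le\Sigma_1(1/2)<\Sigma_2(1/2)=\Sigma_2(\alpha). \tag{10}
$$

*The middle inequality.* When $\alpha=1/2$, symmetry gives $e_1=e_2$. The inequality then follows from the strict monotonicity of $e_2$.

*The first inequality.* Here $2W_1=(U-V)(U+V)$ for scalar $U,V$, whose means we may take to be nonnegative. Put $\varrho=\beta-\alpha$ and $m_\pm=\sqrt{2\mathcal S}(\sqrt a\pm\sqrt b)>0$.

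Consider the pair $(U-V,U+V)$ in class 2 and the pair $(V-U,U+V)$ in class 1. Both have means $(m_-,m_+)$ and unit variances. Their correlations are $-\varrho$ and $\varrho$, respectively. In each class, an error occurs when the two entries have opposite signs. Therefore

$$
\Sigma_1=2\mathcal Q(m_-)+2\mathcal Q(m_+)-2\Phi_\varrho(-m_-,-m_+)-2\Phi_{-\varrho}(-m_-,-m_+).
$$

By (F4), its derivative in $\varrho$ is $-2(\varphi_\varrho-\varphi_{-\varrho})(-m_-,-m_+)$. This is nonpositive for $\varrho\ge0$, since $m_-m_+>0$.

*The equality.* We use a form of the formula of Stein (1964), derived through the variable $\zeta$ as in Proakis (1968). By (7), $e^{\mathcal S\psi_j}=\mathbb E\,\zeta^{K_j}$, where $K_j$ is the difference of independent Poisson variables with means $a_j\mathcal S$ and $b_j\mathcal S$. On a line $\operatorname{Re}t=t_0\in(0,1/\alpha)$, both $\zeta$ and $1/\zeta$ are bounded, so we may integrate term by term in (F5). For an integer $n$,

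$$
\frac1{2\pi i}\int\frac{\zeta^n}{D(t)}\frac{dt}t=\frac1{2\pi i}\int\frac{(1+\beta t)^{n-1}}{(1-\alpha t)^{n+1}}\frac{dt}t=\begin{cases}1,&n\ge1,\\ \alpha,&n=0,\\ 0,&n\le-1.\end{cases}
$$

Indeed, the integrand is $O(|t|^{-3})$. For $n\le-1$ it has no pole to the right of the line. For $n\ge1$ its only pole to the left is $0$, with residue 1. For $n=0$ there is also a pole at $-1/\beta$, with residue $-\beta$.

Thus $\mathbb P(W_2>0\mid y=j)=\mathbb P(K_j>0)+\alpha\mathbb P(K_j=0)$. Since $K_1$ has the law of $-K_2$,

$$
\Sigma_2(\alpha)=1-\mathbb P(K_2>0)+\mathbb P(K_2<0),
$$

which does not depend on $\alpha$. This proves (10).

**Step 3: the priors.** We have shown that $e_2$ and $e_1+e_2$ are strictly increasing for all $q\ge1$. If (4) holds, then $\pi_2\ge\pi_1$, and the total error

$$
\pi_1\big(e_1(q)+e_2(q)\big)+(\pi_2-\pi_1)\,e_2(q)
$$

is strictly increasing in $q$. Hence $p_z<p_x$.

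If (4) fails, then $N_2<N_1$, $\kappa>0$, and $\pi_1>\pi_2$. At $\mathcal S=0$, Lemma 2(a) and the strict form of (8) give

$$
T_1=T_2=\int_0^\infty f_2(u)\big[\omega(u)-e^{\kappa u}\omega(-u)\big]\,du>0 .
$$

By (9), $p_x-p_z=(\pi_2-\pi_1)T_2<0$ at $\mathcal S=0$. Both errors are continuous in $\mathcal S$, so this persists for small $\mathcal S>0$. ∎

### A.4 Proof of Theorem 3

We expand the error in the shrinkage parameter. Lemma 3 gives the sign of the linear term, and a saddle point estimate makes the expansion uniform in $\mathcal S$.

The function $\zeta$ maps $(-1/\beta,1/\alpha)$ increasingly onto $(0,\infty)$, and

$$
\frac{\zeta'}\zeta=\frac1D,\qquad t=\frac{\zeta-1}{\beta+\alpha\zeta},\qquad D=\frac{\zeta}{(\beta+\alpha\zeta)^2}.
$$

Define $t_j$ by $\zeta(t_j)=\zeta_j:=\sqrt{b_j/a_j}$. Then $\zeta_1=1/\zeta_2>1$ and $t_2<0<t_1$. Put

$$
\mathcal E=(\sqrt a-\sqrt b)^2,\qquad\rho_j=D(t_j)^{-1/2}=\alpha\zeta_j^{1/2}+\beta\zeta_j^{-1/2}. \tag{11}
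$$

Since $\beta\ge\alpha$, we have $\rho_2\ge\rho_1$. Direct substitution gives

$$
\psi_j(t_j)=-\mathcal E,\qquad\psi_j'(t_j)=0,\qquad\psi_j''(t_j)=2\sqrt{ab}\,\rho_j^4,\qquad|t_j|=\frac{\sqrt{\mathcal E}}{(ab)^{1/4}\rho_j}. \tag{12}
$$

For a bounded continuous function $h$ on the line $t=t_j+i\tau$, define

$$
\mathcal L_j[h]=\frac{\operatorname{sgn}(t_j)}{2\pi}\int_{\mathbb R}\frac{M_j(t)h(t)}t\,d\tau,\qquad B_j=\frac1{2\pi}\int_{\mathbb R}\left|\frac{M_j(t)}t\right|d\tau .
$$

By (F5), $e_j(q)=\mathcal L_j[1]\le B_j$.

**Lemma 4.** *Fix $q\ge1$ and $h$. As $\mathcal S\to\infty$,*

$$
B_j\sim\frac{\rho_j^{q-1}e^{-\mathcal E\mathcal S}}{\sqrt{4\pi\mathcal E\mathcal S}},\qquad\frac{\mathcal L_j[h]}{B_j}\to h(t_j).
$$

*Proof.* Up to an additive constant, $\psi_j$ is a positive combination of $(1-\alpha t)^{-1}$ and $(1+\beta t)^{-1}$. Since $\operatorname{Re}\,(s+i\tau)^{-1}=s/(s^2+\tau^2)$, there is $c'>0$ with

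$$
\operatorname{Re}\psi_j(t_j+i\tau)\le-\mathcal E-c'\min(\tau^2,1).
$$

The factor $D(t)^{-q/2}/t$ is bounded and integrable on the line. Hence $|\tau|>1$ contributes $O(e^{-(\mathcal E+c')\mathcal S})$ to either integral.

On $|\tau|\le1$, substitute $\tau=s/\sqrt{\mathcal S}$. After factoring out $e^{-\mathcal E\mathcal S}/\sqrt{\mathcal S}$, the integrands are dominated by a multiple of $e^{-c's^2}$. Dominated convergence gives

$$
\mathcal L_j[h]=\big(h(t_j)+o(1)\big)\,\frac{\rho_j^q\,e^{-\mathcal E\mathcal S}}{|t_j|\sqrt{2\pi\mathcal S\,\psi_j''(t_j)}},
$$

and the same formula for $B_j$ with 1 in place of $h(t_j)$. Now use (12). ∎

For the rest of the proof, $q=d$. Constants do not depend on $\mathcal S$ or $\epsilon$.

**Step 1: a uniform expansion.** Let $\lambda=(1-\epsilon)^2$, and let $R$ be the squared distance from $\mu$ to the line spanned by $w$. Since $w=\pm\mu+g$ with $g\sim\mathcal N(0,I_d)$, we have $R\le\|g\|^2$.

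Split $U$ and $V$ into their components along $w$ and orthogonal to $w$. Given $w$ and $y=j$, the statistic $(\|AU\|^2-\|AV\|^2)/2$ for the map (3) has moment generating function

$$
D(t)^{-1/2}e^{(\mathcal S-R)\psi_j(t)}\cdot D(\lambda t)^{-(d-1)/2}e^{R\psi_j(\lambda t)}=M_j(t)\,e^{H_j(t,\lambda)},
$$

where

$$
H_j(t,\lambda)=\tfrac{d-1}2\big[\log D(t)-\log D(\lambda t)\big]+R\big[\psi_j(\lambda t)-\psi_j(t)\big].
$$

For $\operatorname{Re}t=t_j$ and $\lambda\in[1/2,1]$, both $|1-\alpha\lambda t|$ and $|1+\beta\lambda t|$ are at least a positive constant times $1+|t|$. Differentiation then gives a constant $K\ge1$ with

$$
|\partial_\lambda H_j|\le K(1+R),\qquad|\partial_\lambda^2H_j|\le K(1+R).
$$

Since $H_j(t,1)=0$, for $1-\lambda\le1/(4K)$ we obtain

$$
\mathbb E\,|\partial_\lambda^2e^{H_j}|\le2K^2\,\mathbb E\big[(1+\|g\|^2)^2e^{(1+\|g\|^2)/4}\big]=:K'<\infty .
$$

Moreover, $\partial_\lambda H_j(t,1)=(d-1)\chi(t)+R\,t\psi_j'(t)$, where $\chi(t)=-tD'(t)/(2D(t))$.

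By (F5) and Fubini's theorem, $p_z=\sum_j\pi_j\mathcal L_j[\mathbb Ee^{H_j}]$. With $B=\sum_j\pi_jB_j\ge p_x$, Taylor's theorem yields

$$
p_z\le p_x-(1-\lambda)\sum_j\pi_j\,\mathcal L_j\big[(d-1)\chi+\mathbb E[R]\,t\psi_j'\big]+K'(1-\lambda)^2B .
$$

The function $M_j$ vanishes at both ends of the line, so $M_j'$ integrates to zero along it. Since $tM_j'/M_j=d\cdot\chi+\mathcal S\,t\psi_j'$, this means that $\mathcal L_j[t\psi_j']=-(d/\mathcal S)\mathcal L_j[\chi]$. Therefore

$$
p_z\le p_x-(1-\lambda)\,\delta\,\Theta+K'(1-\lambda)^2B, \tag{13}
$$

where

$$
\delta=d\,\mathbb E[1-R/\mathcal S]-1,\qquad\Theta=\sum_j\pi_j\mathcal L_j[\chi].
$$

**Step 2: a lower bound on $\delta$.** The quantity $1-R/\mathcal S$ is the squared cosine between $w$ and $\mu$. It has the law of $Z/(Z+Z')$, where $Z=(\sqrt{\mathcal S}+g_1)^2$ and $Z'\sim\chi^2_{d-1}$ are independent. The mean of this ratio is $1/d$ at $\mathcal S=0$. It strictly increases with $\mathcal S$, because $Z$ is strictly stochastically increasing. Hence $\delta(\mathcal S)\ge\delta(\mathcal S_0)>0$ for $\mathcal S\ge\mathcal S_0$.

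**Step 3: positivity of $\Theta$.** Let $\omega(u)=e^{-u/\beta}$ for $u>0$ and $\omega(u)=e^{u/\alpha}$ for $u<0$. Then $\omega(u)=e^{\kappa u}\omega(-u)$ for $u>0$, and

$$
\frac{\chi(t)}t=\frac12\left[\frac\alpha{1-\alpha t}-\frac\beta{1+\beta t}\right]=-\frac12\int\operatorname{sgn}(u)\,\omega(u)e^{-tu}\,du .
$$

As $d\ge2$, both $M_j(t)$ and $\chi(t)/t$ are square integrable on the line. Parseval's identity gives $\mathcal L_j[\chi]=-\frac12\operatorname{sgn}(t_j)\,T_j$, with $T_j$ as in Lemma 3. That lemma and $\pi_2\ge\pi_1$ imply

$$
\Theta=\tfrac12(\pi_2T_2-\pi_1T_1)>0\qquad\text{for every }\mathcal S>0 .
$$

**Step 4: uniformity at high SNR.** By Lemma 4,

$$
\lim_{\mathcal S\to\infty}\frac\Theta B=\frac{\sum_j\pi_j\rho_j^{d-1}\chi(t_j)}{\sum_j\pi_j\rho_j^{d-1}} .
$$

From $2\chi=\alpha\zeta+\beta/\zeta-1$ we get

$$
2\big(\chi(t_1)+\chi(t_2)\big)=\zeta_1+\zeta_2-2>0,\qquad2\big(\chi(t_2)-\chi(t_1)\big)=(\beta-\alpha)(\zeta_1-\zeta_2)\ge0 .
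$$

Since also $\pi_2\rho_2^{d-1}\ge\pi_1\rho_1^{d-1}$, the limit is positive. By dominated convergence, $\Theta/B$ is continuous in $\mathcal S$. Steps 2 and 3 therefore give $c>0$ such that $\delta\,\Theta\ge2cB$ for all $\mathcal S\ge\mathcal S_0$.

Choose $\epsilon_0$ with $2\epsilon_0\le\min\{1/(4K),c/K'\}$. For $\epsilon\le\epsilon_0$, we have $\epsilon\le1-\lambda\le2\epsilon_0$, and (13) yields

$$
p_z\le p_x-c(1-\lambda)B\le(1-c\epsilon)\,p_x .\qquad∎
$$

### A.5 Proof of Theorem 4

(a) Give $\mu$ the uniform prior on the sphere $\|\mu\|^2=\mathcal S$. Let $n=N_1+N_2$, and let $s=1$ for test class 2 and $s=-1$ for test class 1. On this sphere, the joint density of the training set and $x$ depends on $(\mu,s)$ only through the factor $e^{\mu^\top(n\bar\mu+sx)}$. By (6), the posterior probability of $s$ is proportional to $F(\mathcal S\|n\bar\mu+sx\|^2/4)$.

This is maximized by $s=\operatorname{sgn}(\bar\mu^\top x)$, so $\bar c$ minimizes the error averaged over $\mu$. Its error is constant on the sphere by rotation invariance. This proves (a).

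(b) The proofs of the gains in Theorems 2 and 3 use only the canonical form of Lemma 1 and $\pi_2\ge\pi_1$. Both hold for $\bar c$. ∎

### A.6 Proof of Theorem 5

(a) We condition on the processed test point and use the transposition argument of ranking and selection theory (Bahadur and Goodman, 1952; Eaton, 1967).

Complete $A$ to an orthogonal matrix by adding rows $A_\perp$. The vector $A_\perp\mu_j$ does not depend on $j$. Write $\frac12\|x-\hat\mu_j\|^2=Z_j+\xi_j$, where

$$
Z_j=\tfrac12\|z-A\hat\mu_j\|^2,\qquad\xi_j=\tfrac12\|A_\perp(x-\hat\mu_j)\|^2 .
$$

The vector $\xi$ is exchangeable, has a positive density on $(0,\infty)^C$, and is independent of $(y,z,Z_1,\dots,Z_C)$.

Given $z$, put $\theta_j=\frac12\|z-A\mu_j\|^2$. For almost every $z$, these numbers are not all equal. Conditionally on $z$, the variables $y,Z_1,\dots,Z_C$ are independent. Moreover, $Z_j$ has density $g_{1/N,\theta_j}$ in dimension $k$, and $r_j:=\mathbb P(y=j\mid z)$ is proportional to $e^{-\theta_j}$.

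Let $s_1<\dots<s_C$ be the ordered values of the $Z_j$, and let $\tau$ be the permutation with $Z_{\tau(i)}=s_i$. By (5), given $(z,s)$, the permutation $\tau$ has probability

$$
P_\tau\propto\prod_iF(N^2\theta_{\tau(i)}s_i).
$$

Put $\ell_i=\mathbb P(y=\tau(i)\mid z,s)=\sum_\tau P_\tau r_{\tau(i)}$. Fix $i>1$, and let $\tau'$ be obtained from $\tau$ by exchanging positions 1 and $i$. Then

$$
\ell_1-\ell_i=\frac12\sum_\tau(P_\tau-P_{\tau'})(r_{\tau(1)}-r_{\tau(i)}).
$$

By (F1), both factors have the sign of $\theta_{\tau(i)}-\theta_{\tau(1)}$. Every term is thus nonnegative, and at least one is positive. Hence $\ell_1>\ell_i$.

The processed classifier outputs $\tau(1)$, so its conditional accuracy is $\ell_1$. The raw classifier outputs $\tau(i^*)$, where $i^*=\arg\min_i(s_i+\xi_{\tau(i)})$. By exchangeability, $i^*$ is independent of $(y,\tau)$ given $(z,s)$. It differs from 1 with positive conditional probability. The raw conditional accuracy is therefore

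$$
\sum_i\mathbb P(i^*=i\mid z,s)\,\ell_i<\ell_1 .
$$

Averaging proves (a).

(b) Let $e$ be the first coordinate vector. Take $\mu_1=-se$, $\mu_2=se$, and $\mu_3=0$, with $N_1=N_2=N$ and $N_3=1$. Let $A$ keep the first $k$ coordinates.

First let $N\to\infty$ in a fixed dimension $q$. Let $g,g'$ be independent standard Gaussian vectors, representing a test point and $\hat\mu_3$. Class 3 is selected on the event

$$
\mathcal B_q=\big\{\|g-g'\|^2<\|g\|^2-2s|g_1|+s^2\big\}.
$$

Otherwise, the selected class has likelihood ratio $L=e^{s|g_1|-s^2/2}$ with respect to class 3. The limiting accuracy is thus

$$
\tfrac13\,\mathbb E\big[L\mathbf 1_{\mathcal B_q^c}+\mathbf 1_{\mathcal B_q}\big]=\tfrac13\,\mathbb EL-\tfrac13\,\mathbb E\big[(L-1)\mathbf 1_{\mathcal B_q}\big].
$$

By dominated convergence, as $s\downarrow0$,

$$
s^{-1}\,\mathbb E[(L-1)\mathbf 1_{\mathcal B_k}]\to\mathbb E\big[|g_1|\mathbf 1_{\|g-g'\|<\|g\|}\big]>0 .
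$$

Fix $s$ so small that the limiting accuracy in dimension $k$ is below $\mathbb EL/3$. By the law of large numbers, $\mathbb P(\mathcal B_d)\to0$ as $d\to\infty$, so the limiting accuracy in dimension $d$ tends to $\mathbb EL/3$. Choosing $d$ large and then $N$ large gives $p_z>p_x$. ∎

### A.7 Proof of Theorem 6

By Lemma 4, $e_j(q)\sim\rho_j^{q-1}e^{-\mathcal E\mathcal S}/\sqrt{4\pi\mathcal E\mathcal S}$, with $\rho_j$ defined by (11). It remains to evaluate $\rho_j$. In the notation of Lemma 1,

$$
\zeta_2=\tanh\phi,\qquad\sinh\phi\cosh\phi=\frac1\Lambda,\qquad e^{2\phi}=\frac{4+v}\Lambda,\qquad\beta-\alpha=\frac{v_2-v_1}\Lambda .
$$

Therefore

$$
\rho_2=\frac{\sqrt\Lambda}2\big(e^\phi+(\beta-\alpha)e^{-\phi}\big)=\frac{\sqrt{4+v}}2\left(1+\frac{v_2-v_1}{4+v}\right)=\frac{2+v_2}{\sqrt{4+v}} .
$$

Changing the sign of $\beta-\alpha$ gives $\rho_1$, and the stated limit follows. The sequence $\rho_1^n+\rho_2^n$ is convex in $n$, and $\rho_1+\rho_2=\sqrt{4+v}>2$. It is thus strictly increasing for $n\ge0$, so the limit is below 1.

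Now suppose $v_1\le v_2/3$. As $\mathcal S\to\infty$, the square of the first argument in (1) is

$$
\frac{\mathcal S}{1+v_2}+q\Delta+o(1),\qquad\Delta=\frac{2v_2-6v_1+3v_2^2-4v_1v_2-v_1^2}{8(1+v_2)^2}>0 .
$$

The square of the second argument is $\mathcal S/(1+v_1)+O(1)$, so the second term is exponentially smaller. From $\mathcal Q(u)\sim e^{-u^2/2}/(u\sqrt{2\pi})$, we obtain $\hat p(k)/\hat p(d)\to e^{(d-k)\Delta/2}>1$. ∎

### A.8 Proof of Theorem 7

Here $\alpha=\beta=1/2$, so the two class errors agree for every $A$. Put $M=A^\top A$. In class 2, change the signs of $U,V$ if needed, so that their means are positive multiples of $\mu$. Then $G_\pm=U\pm V$ are independent with laws $\mathcal N(c_\pm\mu,I_d)$, where $c_\pm=\sqrt{2a}\pm\sqrt{2b}>0$. Also,

$$
1-2p_z=\mathbb E\operatorname{sgn}(G_+^\top MG_-).
$$

Let $Y=\operatorname{sgn}(G_+^\top G_-)-\operatorname{sgn}(G_+^\top MG_-)$. It is odd in each of $G_+$ and $G_-$, and $Y\,G_+^\top G_-\ge0$. A Gaussian change of measure gives

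$$
2(p_z-p_x)=e^{-(c_+^2+c_-^2)\mathcal S/2}\;\mathbb E\big[Y\sinh(c_+\mu^\top G_+)\sinh(c_-\mu^\top G_-)\big], \tag{14}
$$

where $G_\pm$ are now standard Gaussian and independent of $M$.

(a) If $m=0$, the law of $M$ does not depend on $\mu$. By (6), the average of the product of hyperbolic sines over the sphere $\|\mu\|^2=\mathcal S$ is

$$
\tfrac12F\big(\mathcal S\|c_+G_++c_-G_-\|^2/4\big)-\tfrac12F\big(\mathcal S\|c_+G_+-c_-G_-\|^2/4\big).
$$

This has the sign of $G_+^\top G_-$. Hence the average of (14) over the sphere is nonnegative, which proves (a).

(b) Put $\mu=se$ and let $s\downarrow0$. Since $m$ is finite, the law of $M$ converges in total variation to its law at $\mu=0$. The product of hyperbolic sines, divided by $s^2$, converges in $L^1$. Since $|Y|\le2$, (14) gives

$$
\frac{2(p_z-p_x)}{c_+c_-s^2}\to\mathbb E_0\big[Y\,(e^\top G_+)(e^\top G_-)\big],
$$

where $\mathbb E_0$ uses the law of $M$ at $\mu=0$. Summing these limits over an orthonormal basis gives $\mathbb E_0[Y\,G_+^\top G_-]$.

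If $M$ is not a positive multiple of $I_d$, then $MG_-$ is almost surely not a positive multiple of $G_-$, so $Y\ne0$ with positive probability. The laws of the unlabeled samples for different $\mu$ have the same null sets. Thus, unless $M$ is almost surely a positive multiple of $I_d$, the sum is positive. Some basis vector $e$ then has a positive limit, which proves (b). ∎
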